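# On nested constraints when returns diminish only in lots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer program

$$\text{maximise } \sum_{j=1}^n f_j(x_j)\quad\text{subject to } \sum_{j\in S_i}x_j\le b_i\ \ (i=1,\dots,m),\qquad x_j\ge 0,$$

in which the $S_i$ are nested (laminar) and the $f_j$ are nondecreasing but need not be concave. Suppose that for each $j$ there is a lot size $a_j\le d$ such that $f_j(t+a_j)-f_j(t)$ is nonincreasing in $t$. We solve the problem exactly with $O(nd^4+nd\log n\log(n+B))$ arithmetic operations and function evaluations, where $B$ is the largest $b_i$. If instead the $f_j$ take values in $\{0,\dots,d\}$ and are given by their jumps, $O(nd^3+nd\log n)$ operations suffice. Neither bound depends on the depth of nesting. In particular, the 0–1 knapsack problem with nested capacities is solvable in $O(n\log n)$ time when either its sizes or its profits are bounded integers.

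## 1. Introduction

Write $[n]=\{1,\dots,n\}$, where $n\ge2$. Subsets $S_1,\dots,S_m$ of $[n]$ are *nested* if any two are disjoint or comparable. We take them to be given by their inclusion tree $T$. After adding redundant constraints, $T$ is binary, its leaves $j\in[n]$ are the singletons, and its root $m=2n-1$ is the set $[n]$. The subtree at $i$ is $T(i)$, and the path from $i$ to the root is $P(i)$. For a vector $x\in\mathbb Z^n$ and any vertex $i$, we put $x_i=\sum_{j\in S_i}x_j$. Our problem is

$$\text{maximise }\sum_{j=1}^n f_j(x_j)\quad\text{subject to } 0\le x_i\le b_i\ \ (i\in[m]),\quad x\in\mathbb Z^n. \tag{1.1}$$

The $b_i$ are nonnegative integers, the largest being $B$. Each $f_j$ is a nondecreasing real function on $\{0,\dots,u_j\}$, where $u_j\ge b_j$. Arithmetic operations, comparisons and evaluations of the $f_j$ have unit cost.

Dyer and Frieze [7] gave a near-linear algorithm for concave $f_j$. Hochbaum's scaling method [10], as corrected in [15], solves the same case in $O(n\log n\log(2+B/n))$ time. It is remarked in [7] that (1.1) is NP-hard if nothing is assumed about the $f_j$. We ask how quickly tractability is lost between these extremes.

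Concavity fails as soon as a resource is used in pairs or by the truckload. What remains true in such cases is that each *lot* is worth no more than the one before:

$$\text{for some } a_j\in[d],\quad f_j(t+a_j)-f_j(t)\ \text{ is nonincreasing in } t. \tag{1.2}$$

For $d=1$ this is concavity. The condition holds for $g(\lfloor t/a_j\rfloor)$ with $g$ concave, the step-concave functions of [2], and for the sum of a concave function and one of period $a_j$. It also holds for every function on $\{0,\dots,d\}$. So (1.1) with (1.2) includes the multiple-choice nested knapsack model [1] with sizes at most $d$. One might expect the defect in concavity to compound at each level of $T$. We show that it does not.

The case of one constraint is well understood. Knapsack problems whose sizes or profits are at most $d$ can be solved in time $O(n)+\mathrm{poly}(d)$ [8, 17], and for sizes the bound is now $\tilde O(n+d^2)$ [3, 11]. Pawlewicz [16] treats the multiple-choice problem. These methods search near an optimum of the relaxation.

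When the constraints form a chain, the 0–1 problem is that of minimising the weighted number of tardy jobs on one machine. Near-linear algorithms are known for unit weights [14], and for small processing times equal to the weights [12]. For other weights, the bounds in [4, 9, 13] are at least quadratic in $n$ when the due dates are distinct.

For a general tree, dynamic programming takes $O(nB^2)$ time, or $O(n^2d^2)$ if every variable is at most $d$. Tree-fold integer programming [5] has the depth as a parameter. We know of no earlier near-linear bound for trees of arbitrary depth. Searching near the relaxed optimum does not give one, since already for $d=2$ a variable can be $\Omega(n)$ away from it (Section 2).

Our results are the following.

**Theorem 1.1.** *Let the $f_j$ be nondecreasing and satisfy (1.2), or more generally be $d$-concave in the sense of Section 2. Given $d$, problem (1.1) can be solved in time*

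(a) $O(nd^4+nd\log n\log(n+B))$ *in general;*

(b) $O(nd^3+nd\log n)$ *if $b_j\le d$ for every leaf $j$;*

(c) $O(nd^4+nd^2\log n)$ *if the $f_j$ are all equal, or if each is given as $w_j\lfloor t/p_j\rfloor$ with $p_j\in[d]$.*

**Theorem 1.2.** *Let the $f_j$ be arbitrary nondecreasing functions with values in $\{0,\dots,d\}$, given by their jumps. Then (1.1) can be solved in time $O(nd^3+nd\log n)$. For $n$ jobs on one machine, with integer weights at most $d$ and arbitrary integer processing times and due dates, the weighted number of tardy jobs can be minimised in time $O(nd^2+nd\log n)$.*

Section 2 finds a weakening of concavity which passes without loss from the leaves of $T$ to every subtree, and deduces bounds on optimal solutions. Section 3 proves Theorem 1.1. Its algorithm is modelled on TREEGREEDY of [7]. That procedure discards a subtree when it becomes full, whereas ours contracts it to a leaf carrying a table of $O(d^2)$ values. Section 4 proves Theorem 1.2.

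We also borrow from [7] the device of treating the subtrees hanging from a path as single variables. The exchange of collections with equal sums is used in [4, 12, 17]. We do not claim that our powers of $d$ are best possible, and our algorithms do not allow lower bounds on the sums $x_i$ at interior vertices.

## 2. Optimality conditions

Every function below is defined on a finite interval of integers. We call $h$ *$d$-concave* if, for all $s<t$ in its domain, $t-s$ can be written as a sum of numbers from $[d]$, the *lots* between $s$ and $t$, in such a way that

$$h(s+\alpha)+h(t-\alpha)\ge h(s)+h(t)\quad\text{whenever $\alpha$ is the sum of some of the lots.} \tag{2.1}$$

The lots are used only in proofs. The restriction of a $d$-concave function to a subinterval is clearly $d$-concave.

**Lemma 2.1.** *If $h(t+a)-h(t)$ is nonincreasing for some $a\in[d]$, then $h$ is $d$-concave.*

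**Proof.** Divide $t-s$ into lots of size $a$ and at most one smaller lot. Inequality (2.1) is unchanged when $\alpha$ is replaced by $t-s-\alpha$, so we may assume that the smaller lot is not used. Then $\alpha$ is a multiple of $a$, and $s\le t-\alpha$. Comparing differences term by term gives $h(s+\alpha)-h(s)\ge h(t)-h(t-\alpha)$. □

Condition (1.2) need not survive when two variables are combined, but $d$-concavity does. Let $(h_1*h_2)(t)=\max\{h_1(t_1)+h_2(t_2):t_1+t_2=t\}$.

**Lemma 2.2.** *If $h_1$ and $h_2$ are $d$-concave, then so is $h=h_1*h_2$.*

**Proof.** Let $s<t$, with maximising splits $s=s_1+s_2$ and $t=t_1+t_2$. For $k=1,2$, take the lots of $h_k$ between $s_k$ and $t_k$, and give them the sign of $t_k-s_k$. Choose any of these signed lots, and let $\alpha_k$ be the sum of those chosen from $h_k$. With $\alpha=\alpha_1+\alpha_2$ we have

$$h(s+\alpha)+h(t-\alpha)\ge\sum_{k=1}^2\big(h_k(s_k+\alpha_k)+h_k(t_k-\alpha_k)\big)\ge h(s)+h(t).$$

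It remains to remove the signs. Begin with each lot in a group of its own. While some group has negative sum, merge it with a group of positive sum; one exists because the total is $t-s>0$. All group sums stay in $[-d,d]$. At the end they are nonnegative, and the positive ones serve as the lots of $h$. □

The next lemma justifies greedy steps of length at most $d$.

**Lemma 2.3.** *Let $h$ be $d$-concave, and let $z$ maximise $h(t)-\lambda t$. Let $\lambda'$ be the largest value of $(h(z+a)-h(z))/a$ over $a\in[d]$ with $z+a$ in the domain, or $-\infty$ if there is no such $a$. Then $\lambda'\le\lambda$, and $z$ maximises $h(t)-\theta t$ for every real $\theta\in[\lambda',\lambda]$. If $a$ attains $\lambda'$, then $z+a$ maximises $h(t)-\lambda't$.*

**Proof.** That $\lambda'\le\lambda$ is immediate. Lowering the multiplier cannot make a point $t<z$ better than $z$. For $t>z$, let $a$ be one of the lots between $z$ and $t$. Then

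$$h(t)\le h(t-a)+h(z+a)-h(z)\le h(t-a)+\lambda'a,$$

so $h(t)\le h(z)+\lambda'(t-z)$ by induction. Both conclusions follow. □

We shall also need a classical fact; see [6].

**Lemma 2.4.** *Any two sequences of $d$ numbers from $[d]$ have nonempty subsequences with the same sum.*

**Proof.** Let the partial sums be $A_0,\dots,A_d$ and $C_0,\dots,C_d$, starting from zero, with $A_d\le C_d$. For each $p$ take the least $q$ with $C_q\ge A_p$. The $d+1$ differences $C_q-A_p$ lie in $\{0,\dots,d-1\}$, so two coincide. Subtracting them gives the result. □

It is convenient to allow slightly more than (1.1). An *instance* is a binary tree with an interval $I_i$ of permitted values of $x_i$ at each vertex, and a nondecreasing $d$-concave function $f_j$ on $I_j$ at each leaf. We consider only feasible instances. In (1.1), $I_i=[0,b_i]$.

Let $F_i(t)$ be the best value obtainable within $T(i)$ when $x_i=t$. Thus $F_j=f_j$ at a leaf, and at a vertex $i$ with children $k,l$,

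$$F_i=(F_k*F_l)\ \text{ restricted to } I_i. \tag{2.2}$$

By Lemma 2.2, *every $F_i$ is $d$-concave*, whatever the depth. It is also nondecreasing, since a split of any $t$ below the top of the domain has a part which can be raised.

Say that $z$ is *supported at price $\lambda$* if it is feasible and $z_j$ maximises $f_j(t)-\lambda t$ on $I_j$ for each leaf $j$. Summing over $S_i$, we find that

$$F_i(z_i)=\sum_{j\in S_i}f_j(z_j),\qquad z_i\text{ maximises }F_i(t)-\lambda t. \tag{2.3}$$

Let $x$ be feasible, and let $t$ be obtained by moving $x_i$ towards $z_i$ by a sum of lots between them. Then (2.1) and (2.3) give

$$F_i(t)-\lambda t\ge F_i(x_i)-\lambda x_i. \tag{2.4}$$

From now on, $K=3d^2$.

**Lemma 2.5.** *Let $z$ be supported at some price, and let $w$ be a vertex.*

(i) *Some optimal $x$ has $x_w\ge z_w-K$.*

(ii) *Suppose that $w\in T(v)$ and that every feasible $x$ has $x_v\le z_v+d$. Then some optimal $x$ has $x_w\le z_w+K$.*

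**Proof.** Let $P(w)$ consist of $w=v_0,v_1,\dots$, and for $q\ge1$ let $c_q$ be the child of $v_q$ other than $v_{q-1}$. Write $D(i)=x_i-z_i$.

(i) Since $F_m$ is nondecreasing, there are optimal solutions with $D(m)\ge0$. Among these choose $x$ with $x_w$ largest, and suppose that $D(w)<-K$. The positive values $D(c_q)$ then sum to more than $K$.

List the lots of the $c_q$ with $D(c_q)>0$, in order of increasing $q$, and keep the first $d$. Let their total be $\pi\le d^2$, and let the last of them belong to $c_h$. All lots of earlier vertices in the list have been kept, so

$$D(v_q)\le D(w)+\pi<-2d^2\qquad(0\le q<h). \tag{2.5}$$

There are at least $d$ lots between $x_w$ and $z_w$. By Lemma 2.4, some of these and some of the kept lots have a common sum $\alpha$, where $0<\alpha\le d^2$. Raise $x_w$ by $\alpha$, and lower each $x_{c_q}$ by its chosen lots. The new sums are in the domains of $F_w$ and the $F_{c_q}$, so we may solve these subtrees optimally for their new sums.

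For $q\ge h$ the sum at $v_q$ is unchanged. For $q<h$ it rises by between $0$ and $\alpha$, so by (2.5) it lies between $x_{v_q}$ and $z_{v_q}$. The new solution is therefore feasible. Adding (2.4) over $w$ and the $c_q$, the terms in $\lambda$ cancel, so it is also optimal. This contradicts the choice of $x$.

(ii) Choose an optimal $x$ with $x_w$ least, and suppose that $D(w)>K$. The negative values $D(c_q)$ with $c_q\in T(v)$ sum to less than $d-K\le-2d^2$. Keep the first $d$ of their lots, and define $h$ as before. Now $D(v_q)>2d^2$ for $q<h$.

Make the exchange of (i) in the opposite direction. Each sum on $P(w)$ again stays between its values in $x$ and $z$. By (2.4) we obtain an optimal solution with smaller $x_w$, a contradiction. □

**Lemma 2.6.** *Let $z$ be supported, and suppose that every feasible $x$ has $x_v\le z_v+d$. Then the optimal value is unchanged if $I_w$ is replaced by $I_w\cap[z_w-K,z_w+K]$ for all $w\in T(v)$.*

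**Proof.** Impose the new bounds one at a time. After each we still have an instance in which $z$ is supported and the hypothesis on $v$ holds. So Lemma 2.5 justifies the next. □

To deal with large $B$ we need a starting point. Let $\hat f_j$ be the least concave majorant of $f_j$ on $\{0,\dots,u_j\}$. Call $t$ a *contact* if $\hat f_j(t)=f_j(t)$. The endpoints are contacts, and $\hat f_j$ is linear between consecutive contacts.

**Lemma 2.7.** *Consecutive contacts are at most $d$ apart. Hence $\hat f_j$ can be evaluated in $O(d)$ time.*

**Proof.** Suppose that $s<t$ are consecutive contacts with $t-s>d$, and let $a$ be one of the lots between them. Then

$$f_j(s+a)+f_j(t-a)\ge f_j(s)+f_j(t)=\hat f_j(s+a)+\hat f_j(t-a).$$

So $s+a$ is a contact strictly between $s$ and $t$, which is impossible. It follows that $\hat f_j(t)$ can be read from the upper hull of the values of $f_j$ within distance $d$ of $t$. □

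The *relaxation* of (1.1) is the integer program obtained by replacing each $f_j$ by $\hat f_j$.

**Lemma 2.8.** *If $\hat x$ is optimal for the relaxation, then (1.1) has an optimal solution with $x_j\ge\hat x_j-4d^2$ for all leaves $j$.*

**Proof.** We impose these bounds one at a time. Suppose that some are already in force, and let the $F_i$ refer to the resulting instance. Let $j$ be the next leaf. We may assume that $\hat x_j\ge1$, and we put $\lambda=\hat f_j(\hat x_j)-\hat f_j(\hat x_j-1)$.

For each leaf $k$, let $r_k$ be the largest contact not exceeding $\hat x_k$. By Lemma 2.7, $r_k>\hat x_k-d$, so $r_k\in I_k$. By the choice of $\lambda$, the point $r_j$ maximises $f_j(t)-\lambda t$.

For $i\notin P(j)$, let $\sigma_i$ be the least maximiser of $F_i(t)-\lambda t$. Call $i$ *full* if $\hat x_i=b_i$, and *open* if no vertex of $P(i)\setminus P(j)$ is full. We claim that

$$\sigma_i\le\hat x_i\quad\text{whenever $i$ is full or open.} \tag{2.6}$$

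This is trivial if $i$ is full. If $k$ is an open leaf, a unit of $\hat x$ can feasibly be moved from $j$ to $k$. Optimality gives $\hat f_k(\hat x_k+1)-\hat f_k(\hat x_k)\le\lambda$. The slopes of $\hat f_k$ to the right of $r_k$ are thus at most $\lambda$, and so $\sigma_k\le r_k\le\hat x_k$.

If $i$ is an open interior vertex, each of its children $k,l$ is full or open. By induction, $\sigma_k+\sigma_l\le\hat x_i\le b_i$. Hence $\sigma_k+\sigma_l$ maximises $F_i(t)-\lambda t$, and (2.6) follows.

Now replace each subtree $T(c)$ hanging from $P(j)$ by a leaf with function $F_c$. Each such $c$ is full or open. By (2.6), the vector with $z_j=r_j$ and $z_c=\sigma_c$ is feasible, and so it is supported at price $\lambda$. Lemma 2.5(i) gives an optimal solution with $x_j\ge r_j-K\ge\hat x_j-4d^2$. □

Three examples show the limits of these lemmas.

First, the order $d^2$ in Lemma 2.8 is correct. Take the single constraint $x_1+x_2\le b=(d-1)^2$, with $d\ge3$ and $0<\varepsilon<1/b$, and let

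$$f_1(t)=(1+\varepsilon)\,d\,\lfloor t/d\rfloor,\qquad f_2(t)=(d-1)\lfloor t/(d-1)\rfloor.$$

Then $\hat x_1\ge b-1$, but the only optimal solution is $(0,b)$.

Second, Lemma 2.8 has no counterpart from above. Take $k$ pairs of variables, each variable having values $0,0,4$ on $\{0,1,2\}$ and each pair having capacity $3$. Add a variable $x_0$ with $f_0(t)=t$, and an overall capacity $3k$. Here $d=2$. The relaxation has $\hat x_0=0$, while every optimal solution has $x_0=k$. The unit wasted in each pair accumulates elsewhere, and an algorithm must discover this waste as it goes.

Third, the conclusion of Lemma 2.7 could not serve as our hypothesis. Let $B$ be odd, and let $f_1(t)=f_2(t)=2\lfloor t/2\rfloor$, except that $f_1$ is raised by $\frac12$ at one unknown odd point. Every even point is a contact. Yet optimising subject to $x_1+x_2\le B$ means finding the exceptional point, which takes $\Omega(B)$ evaluations.

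## 3. Algorithm for the general problem

The following procedure applies to an instance with $I_i=[0,b_i]$ at interior vertices and $I_j=[l_j,b_j]$ at the leaves, where $l\ge0$ is feasible. Leaves and ancestors always refer to the current tree.

```
LOTGREEDY
1  z_j := l_j for each leaf j
2  while some leaf j has z_j < max I_j do
3      choose a leaf j and a ∈ [d], with z_j + a ∈ I_j,
           maximising λ = (f_j(z_j + a) − f_j(z_j))/a
4      if z_i + a ≤ b_i for every proper ancestor i of j
5          then z_j := z_j + a
6          else choose such an ancestor v with z_v + a > b_v;
                CONTRACT(v)
7  undo the contractions in reverse order, using the stored splits

CONTRACT(v)
1  for each w ∈ T(v), children before parents, do
2      I_w := I_w ∩ [z_w − K, z_w + K]
3      tabulate F_w by (2.2), storing a best split for each entry
4  replace T(v) by a leaf v with f_v := F_v and I_v := the domain
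       of F_v, keeping the value z_v
```

A contraction does not fix the variables of $T(v)$. The new leaf can still go up by a few units, or down by as many as $K$, and its table records the best rearrangement of $T(v)$ in each case. It then competes in line 3 like any other leaf.

**Lemma 3.1.** *LOTGREEDY returns an optimal solution.*

**Proof.** We show that $z$ is always supported, and that the optimal value of the current instance never changes. Initially $z$ is supported at any sufficiently large price. By Lemma 2.3, it is supported at the price $\lambda$ chosen in line 3, and remains so after line 5.

At line 6, every feasible $x$ has $x_v\le b_v<z_v+d$. By Lemma 2.6, narrowing the intervals in $T(v)$ preserves the optimal value. So does replacing $T(v)$ by $F_v$. The function $F_v$ is nondecreasing and $d$-concave, so we again have an instance. By (2.3), $z$ is still supported at price $\lambda$.

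Each iteration increases $z_m$ or removes a vertex, so the loop ends. At that point $z$ is feasible and every leaf is at the top of its domain. Thus $z$ is optimal for the final instance. Line 7 converts it to a feasible solution of the initial instance with the same value. □

Let $R$ be the largest value of $x_m-l_m$ over feasible $x$.

**Lemma 3.2.** *LOTGREEDY takes $O((n+R)(d+\log n)+nd^4)$ time. If each initial leaf interval has at most $d+1$ points, it takes $O(nd^3+nd\log n)$ time.*

**Proof.** Line 5 is executed at most $R$ times, and line 6 at most $n-1$ times. We keep the leaves in a priority queue, keyed by their best ratios in line 3. A key is computed in $O(d)$ time when its leaf is created or moved.

We keep the slacks $b_i-z_i$ in a dynamic tree [18], which adds a constant along a path, or finds the minimum on a path, in $O(\log n)$ amortised time. Contractions need not alter this structure. Thus all work other than tabulation takes $O((n+R)(d+\log n))$ time.

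Each vertex is tabulated at most once as an interior vertex and once as a leaf. A table has at most $2K+1$ entries, so each use of (2.2) costs $O(d^4)$. This gives the first bound.

For the second, we have $R\le nd$. Let $n_i=|S_i|$ in the original tree. The table at $i$ has $O(d\min(n_i,d))$ entries. So tabulation costs $O(d^2)$ times

$$\sum \min(n_k,d)\min(n_l,d),$$

summed over all pairs of siblings $k,l$. We bound this sum by a standard count. Number the leaves from left to right. Each term counts pairs formed from one of the last $d$ leaves of the left sibling and one of the first $d$ of the right. The two leaves of such a pair are less than $2d$ apart, and no pair is counted twice. Hence the sum is at most $2nd$. □

**Proof of Theorem 1.1.** Part (b) follows from Lemmas 3.1 and 3.2 with $l=0$.

For (a), solve the relaxation by the algorithm of [10, 15]. By Lemma 2.7 this takes $O(nd\log n\log(n+B))$ time. Then raise each variable in turn as far as possible, which takes $O(n\log n)$ time. The result $\hat x$ is still optimal, as the $\hat f_j$ are nondecreasing.

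Every leaf now lies in a set $S_i$ with $\hat x_i=b_i$. The maximal such sets partition $[n]$, so no feasible $x$ has $x_m>\hat x_m$. Put $l_j=\max(0,\hat x_j-4d^2)$. These lower bounds preserve the optimal value by Lemma 2.8, and they give $R\le4nd^2$. Therefore LOTGREEDY takes $O(nd^4+nd^2\log n)$ time. Since $d^2\log n\le d^4+d\log^2n$, part (a) follows.

For (c), it suffices to solve the relaxation in $O(n\log n)$ time. If the $f_j$ are equal, then so are the $\hat f_j$, and this is done in [7, Section 4]. If $f_j(t)=w_j\lfloor t/p_j\rfloor$, take $u_j$ to be a multiple of $p_j$. Then $\hat f_j$ is linear, and we raise the variables as far as possible in order of decreasing slope. □

The term $nd^4$ comes entirely from $n-1$ direct $(\max,+)$-convolutions of length $O(d^2)$. It would be interesting to know how far the $d$-concavity of the tables can be used to speed these up.

## 4. Algorithm for functions with few values

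Suppose now that each $f_j$ takes values in $\{0,\dots,d\}$, with $f_j(0)=0$ after subtracting a constant. The jumps may be far apart, so Section 3 does not apply. We therefore exchange the roles of resource and profit.

For $0\le t\le f_j(b_j)$, let $g_j(t)$ be the least $x$ with $f_j(x)\ge t$. Then (1.1) is equivalent, by way of $x_j=g_j(y_j)$, to

$$\text{maximise } y_m\quad\text{subject to }\ C_i(y):=\sum_{j\in S_i}g_j(y_j)\le b_i,\quad y_i\in I_i\qquad(i\in[m]). \tag{4.1}$$

Initially $I_j$ is the domain of $g_j$ at a leaf, and the other $I_i$ impose nothing. Each $g_j$ is nondecreasing. By Lemma 2.1 it is also *$d$-convex*, meaning that $-g_j$ is $d$-concave. We consider (4.1) for any functions with these two properties and any intervals.

Let $G_i(t)$ be the least value of $C_i(y)$ over solutions which are feasible within $T(i)$ and have $y_i=t$. To obtain it, form the $(\min,+)$-convolution of the children's functions, restrict to $I_i$, and delete the entries exceeding $b_i$.

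The convolution is nondecreasing, since a split of any $t$ above the bottom of the domain has a part which can be lowered. So the deletion leaves an interval. By Lemma 2.2, every $G_i$ is nondecreasing and $d$-convex.

Call $z$ *supported at price $\mu\ge0$* if it is feasible and each $z_j$ minimises $g_j(t)-\mu t$. As before, $G_i(z_i)=C_i(z)$, and $z_i$ minimises $G_i(t)-\mu t$. If $t$ is obtained by moving $y_i$ towards $z_i$ by a sum of lots, then

$$G_i(t)-\mu t\le G_i(y_i)-\mu y_i. \tag{4.2}$$

A difficulty now arises. Keeping $y_i$ between two feasible values no longer guarantees the constraint $C_i\le b_i$. We overcome this by choosing between two exchanges.

**Lemma 4.1.** *Lemmas 2.5 and 2.6 hold for (4.1).*

**Proof.** Lemma 2.6 follows from Lemma 2.5 as before. For Lemma 2.5 we keep the notation of its proof, with $y$ in place of $x$. We may assume, before and after an exchange, that $T(w)$ and each $T(c_q)$ use the least resource possible for their sums.

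The exchanges preserve $y_m$, and the intervals $I_i$ are respected for the same reasons as before. So only the constraints $C_{v_q}\le b_{v_q}$ need to be checked.

In (ii), inequality (4.2) shows that $T(w)$ releases at least $\mu\alpha$ units of resource. The subtrees $T(c_1),\dots,T(c_q)$ together absorb at most $\mu\alpha$, for every $q$. So no $C_{v_q}$ increases, and (ii) follows.

In (i), every optimal $y$ has $D(m)\ge0$. Choose one with $y_w$ largest, suppose that $D(w)<-K$, and define the kept lots, $\pi$ and $h$ as before. Let $\rho$ be the total resource released by removing *all* the kept lots from the $c_q$. Put

$$\gamma=G_w(y_w+\pi)-G_w(y_w).$$

*Case 1: $\gamma\le\rho$.* Remove all the kept lots, and raise $y_w$ by $\pi$. The intervals are respected, by (2.5). For $q\ge h$, the value $C_{v_q}$ changes by $\gamma-\rho\le0$.

For $q<h$, the new sums at $w,c_1,\dots,c_q$ are all at most their values in $z$. As the $G_i$ are nondecreasing, the resource used in $T(v_q)$ is at most $C_{v_q}(z)\le b_{v_q}$.

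*Case 2: $\gamma>\rho$.* Make the exchange of Lemma 2.5(i), with common sum $\alpha\le d^2$. For $q\ge h$, the value $C_{v_q}$ does not increase, by (4.2).

Let $q<h$. No subtree $T(c_p)$ uses more resource than it did in $y$. In $y$, the subtrees $T(c_1),\dots,T(c_q)$ together used at most $\rho$ more than in $z$, because all lots of those with $D(c_p)>0$ were kept. It is therefore enough to prove that

$$G_w(y_w+\alpha)+\rho\le G_w(z_w). \tag{4.3}$$

Some of the lots between $y_w$ and $z_w$ have a sum $\beta$ with $\pi\le\beta<\pi+d$. Then $\alpha+\beta\le K<z_w-y_w$. Using monotonicity, $d$-convexity and monotonicity again,

$$\rho<\gamma\le G_w(y_w+\beta)-G_w(y_w)\le G_w(z_w)-G_w(z_w-\beta)\le G_w(z_w)-G_w(y_w+\alpha).$$

This is (4.3).

In both cases we have an optimal solution with larger $y_w$, a contradiction. □

**Proof of Theorem 1.2.** Run LOTGREEDY from $z=0$, which is supported at price $0$, with three changes:

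- Line 3 minimises $\mu=(g_j(z_j+a)-g_j(z_j))/a$.
- Lines 4 and 6 compare $C_i(z)+\mu a$ with $b_i$.
- CONTRACT tabulates the $G_w$.

Lemma 2.3, applied to the functions $-g_j$, shows that $z$ remains supported. If a step is blocked at $v$, then $0\le b_v-C_v(z)<\mu a$, so $\mu>0$. Every feasible $y$ then satisfies

$$\mu(y_v-z_v)\le C_v(y)-C_v(z)\le b_v-C_v(z)<\mu a.$$

Hence $y_v<z_v+d$, and Lemma 4.1 justifies the contraction. The rest of the proof of Lemma 3.1 is unchanged. Each initial leaf interval has at most $d+1$ points, so the analysis of Lemma 3.2 gives time $O(nd^3+nd\log n)$.

For the scheduling problem, let job $j$ have processing time $p_j$ and weight $w_j\le d$, and number the jobs in order of due date. A set of jobs can all be on time precisely when, for each $k$, its members in $[k]$ have total processing time at most the $k$th due date. This is (4.1) for the sets $[k]$, with $g_j(0)=0$ and $g_j(t)=p_j$ for $1\le t\le w_j$.

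Every interior vertex has a single job $j$ as one child, and the table of its other child is nondecreasing. So each entry of the convolution requires only two splits to be compared: $y_j=0$, and $y_j$ as large as possible. Each table then costs $O(d^2)$, and the total time is $O(nd^2+nd\log n)$. □
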